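\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{define}{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PS}{\mathbb{S}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Span}{Span}

\begin{document}
\title{Rank Expanders by Counting Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rank expanders are measurement operators from which a positive semidefinite
matrix of low rank can be recovered by linear algebra alone. Khajehnejad, Oymak
and Hassibi showed that for Gaussian matrices $G_i$, the operator
$X\mapsto\sum_iG_iXG_i^T$ is a rank expander with high probability, with the
optimal order of measurements. We give a short proof of this theorem that uses
no nets, concentration inequalities or algebraic geometry. If some projection
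fails to expand, one matrix identity expresses the $G_i$ in terms of fewer real
numbers than they have entries, and this has probability zero. The theorem
follows with probability one and with explicit constants. A variant of the
identity handles random sign matrices.
\end{abstract}

\section{Introduction}
Rank minimization asks for a matrix of least rank that agrees with given linear
measurements. The usual approach takes dense random measurements and minimizes
the nuclear norm~\cite{recht}. Guided by the use of expander graphs in
compressed sensing, Khajehnejad, Oymak and Hassibi~\cite{koh} proposed instead
to measure with a \emph{rank expander}, an operator that multiplies the rank of
every low rank positive semidefinite (PSD) matrix by nearly the largest
possible factor. Their fast recovery algorithm rests on their main theorem,
which says that Gaussian matrices yield such operators. The proof sketched
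in~\cite{koh} covers the set of projections by a net, applies Gaussian
concentration to a sum of singular values at each point of the net, and reaches
the remaining projections by Weyl's inequalities.

Rank expanders are unbalanced versions of dimension expanders~\cite{lz}, for
which other existence proofs are known. Over a finite field one can take a
union bound over all subspaces, as in Forbes and
Guruswami~\cite[Appendix~C]{fg} and Jezernik and Reineke~\cite{jr}. This is not
available over $\R$. Closest to the present note is the work of
Reineke~\cite{reineke}, who obtains optimal expanders over algebraically closed
fields from Schofield's theory of general representations of
quivers~\cite{schofield}. The easier half of that theory gives the shortest
earlier route we know to the Gaussian theorem. One forms an incidence variety
over a product of two Grassmannians, computes its dimension, and deduces that
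the bad complex tuples lie in a proper Zariski closed set, whose real points
then have measure zero. How much of this geometry is needed?

In this paper we show that it can be replaced by Gaussian elimination and one
lemma of calculus: almost no point of $\R^N$ can be written polynomially in
fewer than $N$ real numbers. The exceptional set in the lemma has nothing to do
with ranks or subspaces. Outside it, we fix a single projection, write down one
identity, and count the numbers that appear in it. We never have to cover the
set of subspaces, enumerate it, or give it the structure of a manifold or
variety.

The inequality that comes out, (\ref{eq:key}) below, is Schofield's necessary
condition in the case of the Kronecker quiver, and our count is an elementary
form of his dimension count. The device of expressing a bad matrix through too
few parameters goes back to Valiant's proof that rigid matrices
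exist~\cite{valiant}. Our contribution is the resulting proof of the theorem
of~\cite{koh}, which occupies Sections~\ref{sec:basic} and~\ref{sec:main} and
invokes no result from the papers above. Section~\ref{sec:sign} is a supplement
on other ensembles, a question raised in~\cite{koh}.

\section{Basic Definitions and a Lemma}\label{sec:basic}
We write $\PS^n$ for the real symmetric $n\times n$ matrices, $\PS^n_+$ for the
PSD ones, and $\Span(B)$ for the column space of a matrix $B$. By Gaussian
elimination, every $b$-dimensional subspace of $\R^a$ is the column space of an
$a\times b$ matrix in which some $b$ rows form the identity matrix. We call such
a matrix an \emph{echelon basis}, these rows its \emph{pivot rows}, and its
other $b(a-b)$ entries its \emph{free entries}. Empty matrices are allowed.

Call $x\in\R^N$ \emph{compressible} if $x=\Phi(y)$ for some $k<N$, some
$y\in\R^k$, and some polynomial map $\Phi:\R^k\to\R^N$ with integer
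coefficients. The following lemma is the easy case of Sard's theorem.

\begin{lem}\label{lem:null}
The compressible points of $\R^N$ form a set of Lebesgue measure zero.
\end{lem}
\begin{proof}
There are countably many maps $\Phi$, and $\R^k$ is a countable union of unit
cubes $Q$, so it suffices to treat one set $\Phi(Q)$. Cut $Q$ into $t^k$ cubes
of side $1/t$. Since $\Phi$ is Lipschitz on $Q$, it sends each of them into a
ball of radius $O(1/t)$. These balls have total volume $O(t^{k-N})$, which
tends to $0$ as $t\to\infty$.
\end{proof}

\section{Rank Expanders and Gaussian Operators}\label{sec:main}

\begin{define}[\cite{koh}]\label{def:exp}
A linear operator $\A:\R^{n\times n}\to\R^{m\times m}$ is an
$(\eps,d,r_0,n)$-rank expander if
\begin{enumerate}
\item it maps $\PS^n_+$ into $\PS^m_+$;
\item $\rank\A(X)\le d\rank X$ for all $X\in\PS^n$;
\item $(1-\eps)dr<\rank\A(P)\le dr$ whenever $P$ is an orthogonal projection
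of rank $r$ with $1\le r\le r_0$.
\end{enumerate}
\end{define}
In~\cite{koh} the sizes are also required to satisfy $m<n$, so that $\A$
reduces the dimension. Our arguments hold with or without this restriction.

\subsection{The Measurement Operator}
Given $G_1,\dots,G_d\in\R^{m\times n}$, the operator of~\cite{koh} is
\begin{equation}\label{eq:op}
\A(X)=\sum_{i=1}^dG_iXG_i^T.
\end{equation}
Each summand has rank at most $\rank X$, and is PSD when $X$ is. Hence only the
lower bound in condition~3 needs proof. For an orthogonal projection $P$ we
have $\A(P)=WW^T$ with $W=(G_1P~\cdots~G_dP)$. Since $WW^T$ and $W$ have the
same column space,
\begin{equation}\label{eq:span}
\Span(\A(P))=G_1\Span(P)+\dots+G_d\Span(P).
\end{equation}

\subsection{Existence with Probability One}

\begin{thm}\label{thm:main}
{\bf Gaussian Rank Expanders.}
Let $0<\eps<1$, and let $m,d$ and $r_0\le n$ be positive integers with
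\begin{equation}\label{eq:hyp}
m\ge 2dr_0,\qquad dm\ge 2n/\eps.
\end{equation}
If the entries of $G_1,\dots,G_d\in\R^{m\times n}$ are independent standard
Gaussians, then with probability one the operator (\ref{eq:op}) is an
$(\eps,d,r_0,n)$-rank expander.
\end{thm}

We first compare this with~\cite[Theorem~3.1]{koh}. That theorem gives the same
conclusion with probability $1-\exp(-\Omega(n))$ for
\[
m=\sqrt{C_1C_2nr_0},\qquad d=\sqrt{C_2n/(C_1r_0)},
\]
where $C_1,C_2$ are unspecified constants depending on $\eps$. These equations
say that $m=C_1dr_0$ and $dm=C_2n$, so Theorem~\ref{thm:main} proves it for all
$C_1\ge2$ and $C_2\ge2/\eps$. If the square roots are not integers, take
$C_1=4$, $C_2=2/\eps$ and round both up. The second root then exceeds $1/2$, so
rounding at most doubles it, and (\ref{eq:hyp}) holds.

The hypotheses are close to necessary. Condition~3 forces $m>(1-\eps)dr_0$. It
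also forces $\lceil\eps d\rceil m\ge n$, since otherwise the first
$\lceil\eps d\rceil$ of the $G_i$ annihilate a common unit vector $u$, and
$P=uu^T$ fails to expand.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The point $(G_1,\dots,G_d)\in\R^{dmn}$ has a density, so by
Lemma~\ref{lem:null} it is almost surely not compressible. Fix any point that
is not compressible. Let $P$ be an orthogonal projection of rank $r$ with
$1\le r\le r_0$, and put $s=\rank\A(P)$.

\smallskip\noindent{\bf Step 1: The identity.}
Take echelon bases $U\in\R^{n\times r}$ of $\Span(P)$ and $V\in\R^{m\times s}$
of $\Span(\A(P))$. By (\ref{eq:span}), $G_iU=VR_i$ for some
$R_i\in\R^{s\times r}$. Let $F_i$ consist of the $r$ columns of $G_i$ indexed
by the pivot rows of $U$, let $H_i$ consist of the other $n-r$ columns, and let
$Z$ consist of the non-pivot rows of $U$. Then $G_iU=F_i+H_iZ$, so
\begin{equation}\label{eq:id}
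F_i=VR_i-H_iZ\qquad(1\le i\le d).
\end{equation}

\noindent{\bf Step 2: The count.}
By (\ref{eq:id}), every entry of $G_1,\dots,G_d$ is an integer polynomial in
the entries of the $H_i$ and $R_i$ and the free entries of $U$ and $V$. Since
our point is not compressible, there are at least $dmn$ of these numbers:
\[
dmn\le dm(n-r)+dsr+r(n-r)+s(m-s).
\]
Equivalently,
\begin{equation}\label{eq:key}
(m-s)(dr-s)\le r(n-r).
\end{equation}
As $s\le dr\le m/2$, this gives $dr-s<2nr/m\le\eps dr$. Thus $s>(1-\eps)dr$.
\end{proof}

\section{Extension to Other Ensembles}\label{sec:sign}
The proof above used only that $(G_1,\dots,G_d)$ has a density.
Theorem~\ref{thm:main} therefore holds for every such ensemble, whether or not
its entries are independent. A statement about null sets says nothing about
discrete ensembles, but the same idea applies to them once Lemma~\ref{lem:null}
is replaced by a counting bound. The bound and its proof are those of R\'onyai,
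Babai and Ganapathy~\cite{rbg} for zero patterns.

\begin{lem}\label{lem:count}
A polynomial map $\Phi:\R^k\to\R^N$ of degree at most $2$ takes at most
$\binom{2N+k}{k}$ values in $\{\pm1\}^N$.
\end{lem}
\begin{proof}
For each such value $\sigma$, choose $y_\sigma$ with $\Phi(y_\sigma)=\sigma$
and put $p_\sigma(y)=\prod_{j=1}^N(1+\sigma_j\Phi_j(y))$. Then
$p_\sigma(y_\tau)\ne0$ exactly when $\sigma=\tau$, so the $p_\sigma$ are
linearly independent. They lie in the space of polynomials of degree at most
$2N$ in $k$ variables, which has dimension $\binom{2N+k}{k}$.
\end{proof}

\begin{thm}\label{thm:sign}
{\bf Sign Rank Expanders.}
Let $0<\eps<1$, and let $m,d$ and $r_0\le n$ be positive integers with
$m\ge40dr_0$ and $dm\ge40n/\eps$. If the entries of $G_1,\dots,G_d$ are
independent uniform signs, then (\ref{eq:op}) is an $(\eps,d,r_0,n)$-rank
expander with probability at least $1-2^{1-20n}$.
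\end{thm}
\begin{proof}
Fix $1\le r\le r_0$, and put $t=\lceil\eps dr\rceil$, $N=mt$ and $k=nr+drt$.
The hypotheses give $N\ge40nr$ and $N\ge40drt$, so $k\le N/20$.

Suppose that a projection of rank $r$ violates condition~3. In the notation of
Step~1, set $F=(F_1~\cdots~F_d)$ and $K=(H_1Z~\cdots~H_dZ)$. By
(\ref{eq:span}), the matrix $F+K=(G_1U~\cdots~G_dU)$ has rank at most $dr-t$.
Hence some set $J$ of $t$ of its columns lies in the span of the other columns.
With subscripts selecting columns, this says that
\begin{equation}\label{eq:id2}
F_J=(F_{J^c}+K_{J^c})C-K_J\qquad\text{for some }C\in\R^{(dr-t)\times t}.
\end{equation}

There are at most $2^{n+dr}\le2^k$ choices of the pivot rows and of $J$. Fix
one choice, and condition on all entries of the $G_i$ outside $F_J$. The left
side of (\ref{eq:id2}) is then uniform on $\{\pm1\}^N$. The right side is a
fixed polynomial map of degree at most $2$ in the entries of $Z$ and $C$, of
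which there are at most $k$. By Lemma~\ref{lem:count}, the probability of a
violation at rank $r$ is at most
\[
2^k\binom{2N+k}{k}2^{-N}\le\Big(\frac{6eN}{k}\Big)^k2^{-N}
\le(120e)^{N/20}\,2^{-N}\le2^{-N/2}\le2^{-20nr}.
\]
Here we used that $(6eN/k)^k$ increases with $k$ for $k\le6N$, and that
$120e<2^{10}$. Summing over $r\ge1$ completes the proof.
\end{proof}

The question in~\cite{koh} about other ensembles singles out sparse matrices.
The results here do not settle that case.

\end{document}
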